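# Generalizing Causal Effects with High-Dimensional Shadow Variables: The Minimax Exponent in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Shadow variables allow a treatment effect to be carried from a randomized trial to a target population in which some effect modifiers are never recorded. Li et al. (2025) do this by imputing the missing covariates, and they leave high dimension as an open limitation. We determine how well any method can do in a Gaussian model with linear effect modification. The trial has $n$ participants, and the numbers $p$ of missing covariates and $q$ of shadow variables are proportional to $n$. Their cross-covariance has squared Frobenius norm at most $L_n$, where $\log n\ll L_n\ll n$, and effect modification lies along its singular directions of strength at least $\rho$. With $\gamma=\lim\sqrt{pq}/n$, the minimax error is $n^{-\kappa/2+o(1)}$ for an explicit harmonic measure $\kappa$. The exponent $\kappa/2$ is $1/2$ exactly when $\gamma\le\rho^2$. It equals $\frac2\pi\arctan(\rho/\sqrt\gamma)$ when $\rho^2<\gamma\le1$, and it is positive for every $\gamma$. The polynomial loss occurs with only $O(\log n)$ latent factors, even if the conditional treatment effect and the target law of the shadow variables are known. It disappears with $o(\log n)$ factors. The optimal estimator is a U-statistic that does not impute. Uniformly consistent imputation is impossible in this model.

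## 1. Introduction

A randomized controlled trial (RCT) often guides decisions for a population other than the one it enrolled. The usual correction adjusts for covariates that drive both enrollment and effect heterogeneity (Cole & Stuart, 2010). It is unavailable when the target data omit some of those covariates.

Li et al. (2025) address this difficulty with *shadow variables*. These are recorded in both datasets, are associated with the missing covariates, and do not affect selection given them. Their Two-Stage Doubly Robust (2SDR) method imputes the missing covariates and then estimates the target average treatment effect (TATE). Its guarantee presupposes a consistent imputation model. They name two limitations, very many covariates and more missing covariates than shared ones, and they suggest dimension reduction as a remedy.

We ask how far any remedy can go. As in their simulations, the trial covariates are Gaussian and effect modification is linear. We let both dimensions grow in proportion to the trial size, and either may be the larger. The total association between the two groups of covariates is $o(n)$, which includes the low-rank case that is most favorable to dimension reduction. The directions that modify the effect have shadow strength at least $\rho$.

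In this model, nearly parametric accuracy is possible exactly when the trial has, asymptotically, at least $\sqrt{pq}/\rho^2$ participants. Smaller trials still allow consistent estimation, at a slower polynomial rate that we determine. For example, Li et al. simulate shadow correlations of $0.8$ and $0.3$. At these strengths and with $p=q=n$, the best exponents in our model are about $0.43$ and $0.19$.

Our contributions for this model are the following.

- We prove a lower bound for all estimators. It cannot be overcome by more target data or a better outcome model. When $q\ge p$, it also holds under the completeness condition used for identification.
- We construct an estimator with the matching exponent for all $\rho$ and $\gamma$, although uniformly consistent imputation is impossible.
- We show that the polynomial loss needs order $\log n$ factors. With at most $K\le\log n$ factors, the error is at most $c^Kn^{-1/2}$.

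Appendix A discusses earlier work and the origins of the techniques.

## 2. Preliminaries

### 2.1. Problem Formulation

We work in Setting 1 of Li et al. (2025). Let $U\in\mathbb R^p$ be the covariates missing from the target, and let $Z\in\mathbb R^q$ be the shadow variables. There are no other covariates. The RCT supplies $n$ independent copies of $(U,Z,T,Y)$, with $Y=Y(T)$. The target independently supplies $n_{\mathcal O}\ge n$ independent copies of $Z$. We write $\mathbb E_{\mathcal R}$ and $\mathbb E_{\mathcal O}$ for expectations in the two populations. The TATE is $\tau=\mathbb E_{\mathcal O}[Y(1)-Y(0)]$.

Throughout,
$$p/n\to\gamma_U\in(0,\infty),\qquad q/n\to\gamma_Z\in(0,\infty),\qquad \gamma=\sqrt{\gamma_U\gamma_Z}.$$
Fix $\rho\in(0,1)$ and a sequence $L_n$ with $L_n/\log n\to\infty$ and $L_n/n\to0$. The letter $c$ denotes positive constants that do not depend on $n$ and may change between occurrences. Matrix norms are operator norms unless marked $F$, and $\|f\|_A=\sup_A|f|$.

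**Assumption 2.1. (Gaussian trial.)** In the trial, $(U,Z)$ is a centered nondegenerate Gaussian vector with $\frac12I\preceq\Sigma_{UU}\preceq I$ and $\Sigma_{ZZ}\preceq I$. The treatment $T$ is a fair coin independent of $(U,Z,Y(0),Y(1))$, and $\mathbb E_{\mathcal R}Y(t)^4\le10$.

**Assumption 2.2. (Linear effect modification.)** In both populations, $\mathbb E[Y(1)-Y(0)\mid U,Z]=\tau_0+a^\top U$.

**Assumption 2.3. (Shadow variables and overlap.)** The target law of $(U,Z)$ has density $r(U)>0$ with respect to the trial law, and $\mathbb E_{\mathcal R}r(U)^2\le2$. The function $r$ is otherwise unrestricted.

**Assumption 2.4. (Shadow strength.)** The matrix $C=\mathbb E_{\mathcal R}[ZU^\top]$ satisfies $\|C\|_F^2\le L_n$. The vector $g=\Sigma_{UU}a$ lies in the span of the right singular vectors of $C$ with singular value at least $\rho$.

When $\Sigma_{UU}$ and $\Sigma_{ZZ}$ are identities, the singular values of $C$ are the canonical correlations. Let $\mathcal P_n$ be the set of laws satisfying Assumptions 2.1–2.4, and put
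$$\mathfrak R_n=\inf_{\hat\tau}\sup_{\mathcal P_n}\mathbb E|\hat\tau-\tau|.$$

### 2.2. TATE Identifiability and the Exponent

**Proposition 2.5. (Identification.)** *Let $b=\Sigma_{UU}^{-1}\mathbb E_{\mathcal O}U$ and $\Delta=\mathbb E_{\mathcal O}Z$. On $\mathcal P_n$,*
$$\Delta=Cb,\qquad \tau=\tau_0+g^\top b=\tau_0+g^\top C^+\Delta,\qquad |g|+|b|\le c .$$

*Proof.* We have $\Delta=\mathbb E_{\mathcal R}[r(U)\,\mathbb E_{\mathcal R}(Z\mid U)]=Cb$. The formulas for $\tau$ follow from Assumption 2.2 and the fact that $g$ is in the row space of $C$. The moment bound on the outcomes bounds $a^\top\Sigma_{UU}a$. Finally, $b^\top\Sigma_{UU}b=\mathbb E_{\mathcal R}[r(U)b^\top U]\le(2b^\top\Sigma_{UU}b)^{1/2}$. ∎

We say that *completeness* holds if $\mathbb E_{\mathcal R}[\varphi(U)\mid Z]=0$ forces $\varphi(U)=0$ for square-integrable $\varphi$. By completeness of the Gaussian location family, this is the case whenever $C$ has full column rank.

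**Definition 2.6. (Exponent.)** Let $\kappa=\kappa(\rho,\gamma)$ be the probability that planar Brownian motion started at $0$ reaches the circle $|x|=\gamma$ before the real segment $[\rho^2,1]$.

Thus $\kappa>0$ always, and $\kappa=1$ exactly when $\gamma\le\rho^2$. For $\rho^2<\gamma\le1$,
$$\kappa=\tfrac4\pi\arctan(\rho/\sqrt\gamma).$$
To check this classical formula, put $s=(\gamma-\rho^2)/(\gamma+\rho^2)$. The map $x\mapsto\{(\gamma-x)^2/(\gamma+x)^2-s^2\}^{1/2}$ sends the slit disk to the right half-plane, the slit to $i[-s,s]$, and $0$ to $\sqrt{1-s^2}$. Hence $1-\kappa=\frac2\pi\arcsin s$.

## 3. Limits of TATE Estimation

**Theorem 3.1. (Minimax exponent.)** *Under Assumptions 2.1–2.4 and the asymptotics of Section 2.1,*
$$\mathfrak R_n=n^{-\kappa(\rho,\gamma)/2+o(1)}.$$

The upper bound is Theorem 4.3. For $\gamma\le\rho^2$, the lower bound is the usual two-point bound obtained by changing $\tau_0$ by $n^{-1/2}$, with $a=0$ and Gaussian outcomes. The remaining case is the following.

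**Theorem 3.2. (Lower bound.)** *Suppose $\gamma>\rho^2$. For every $\varepsilon>0$ and every sequence of estimators,*
$$\liminf_n\ \sup_{\mathcal P_n}\ \mathbb P\big(|\hat\tau-\tau|\ge n^{-\kappa/2-\varepsilon}\big)\ge\tfrac12 .$$
*This holds even if the estimator is given $\tau_0$, $a$ and the target law of $Z$. The supremum may be restricted to laws with $\operatorname{rank}C=O(\log n)$, where the constant depends on $\varepsilon$. If $q\ge p$, it may instead be restricted to laws satisfying completeness.*

The two hypotheses in the proof have the same trial distribution and opposite target shifts. The loadings receive a prior whose posterior is, up to a negligible truncation, exactly Gaussian. Telling the hypotheses apart then amounts to detecting one cross-covariance, which we make nearly zero.

*Proof.* **Step 1. Choice of the factor strengths.**

Choose constants
$$\rho^2<x_-<x_+<\gamma_1<\gamma_2<\gamma,\qquad x_+<1,$$
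and let $J=[x_-,x_+]$. Let $\kappa'\in(0,1)$ be the probability that Brownian motion from $0$ reaches $|x|=\gamma_1$ before $J$. As $x_-\downarrow\rho^2$, $x_+\uparrow\min(1,\gamma)$ and $\gamma_1\uparrow\gamma$, we have $\kappa'\to\kappa$, because Brownian motion almost surely misses any given point. We may therefore assume $\kappa'\le\kappa+\varepsilon$. Put $\delta=n^{-1/2}/\log n$.

**Lemma 3.3.** *For large $n$ there are $K=O(\log n)$ points $x_k\in J$, not necessarily distinct, and reals $\mu_k$ such that*
$$\sum_k|\mu_k|=1,\qquad \Big|\sum_k\mu_kx_k^j\Big|\le\delta\gamma_1^j\quad(j\ge0),\qquad \sum_k\frac{\mu_k}{x_k}\ge c\,\delta^{\kappa'} .$$

The proof is in Appendix B. Define
$$\sigma_k=\sqrt{x_k},\qquad S=\operatorname{diag}(\sigma_k),\qquad c_0=\rho^2/2,$$
$$\alpha_k=c_0|\mu_k|^{1/2},\qquad \beta_k=c_0\operatorname{sgn}(\mu_k)|\mu_k|^{1/2}/\sigma_k .$$
Then $|\alpha|=c_0$, $c_0\le|\beta|\le c_0/\rho$, and $\alpha_k\beta_k\sigma_k=c_0^2\mu_k$.

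**Step 2. A prior on the loadings.**

We use the following form of the Woodbury identity twice. For matrices $\Phi$ and $H$, put $D=\Phi^\top\Phi-I$ and $\Omega=I+\Phi\{(I+H)^{-1}-I\}\Phi^\top$. If $I+H$ and $I-HD$ are invertible, then
$$\Omega^{-1}=I+\Phi(I-HD)^{-1}H\Phi^\top,\qquad \det\Omega=\frac{\det(I-HD)}{\det(I+H)}.\tag{1}$$

Let $V\in\mathbb R^{p\times K}$ and $W\in\mathbb R^{q\times K}$ have columns $v_k$ and $w_k$. Take
$$\Phi=\begin{pmatrix}V&0\\0&W\end{pmatrix},\qquad H=\begin{pmatrix}0&S\\S&0\end{pmatrix}.$$
The trial covariates will have covariance $\Sigma_\Phi=\Omega^{-1}$. Let $E=\{\|D\|\le\eta_0\}$ for a small constant $\eta_0$. Write $\Phi^\circ=\Phi(I+D)^{-1/2}=\operatorname{diag}(V^\circ,W^\circ)$, which has orthonormal columns. On $E$, (1) gives
$$\Sigma_\Phi=I+\Phi^\circ(H+H')\Phi^{\circ\top},\qquad \|H'\|\le c\|D\|,\quad \|H'\|_F\le c\|D\|_F.\tag{2}$$
Since $\|H\|<1$ uniformly, $\Sigma_\Phi$ is positive definite if $\eta_0$ is small.

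Let $\Pi$ be the prior with density proportional to
$$\mathbf 1_E\,(\det\Omega)^{-n/2}\exp\big(-\tfrac p2\|V\|_F^2-\tfrac q2\|W\|_F^2\big).$$

**Lemma 3.4.** *For small enough $\eta_0$, the event $E'=\{\|D\|_F\le n^{-1/2}\log^2n\}$ satisfies $\Pi(E')\to1$.*

The proof is in Appendix C.

**Step 3. The two hypotheses.**

Fix $\Phi\in E'$ and a sign. Put
$$a=V\alpha,\qquad \Delta=\pm W\beta .$$
Let $Y(0)$ be independent standard normal noise, and let $Y(1)=Y(0)+a^\top U$.

By (2), the regression matrix $M=C\Sigma_{UU}^{-1}$ equals $W^\circ(S+S')V^{\circ\top}$ with $\|S'\|_F\le c\|D\|_F$. In the target, keep the trial law of $Z$ given $U$, and let
$$U\sim\mathcal N\big(M^+\Delta,\ \Sigma_{UU}+M^+(I-\Sigma_{ZZ})M^{+\top}\big).$$
Both $\Delta$ and the range of $I-\Sigma_{ZZ}$ lie in the range of $M$. The target law of $Z$ is therefore exactly $\mathcal N(\Delta,I)$.

The trial and target covariances of $U$ are both within $o(1)$ of $I$ in Frobenius norm, and $|M^+\Delta|\le\frac12+o(1)$. The formula for the $\chi^2$-divergence between Gaussian laws gives $\mathbb E_{\mathcal R}r^2\le e^{1/4}+o(1)<2$. The matrix $C$ has rank $K$, and its row space is the span of $V$, which contains $g$. Its nonzero singular values are at least $\sqrt{x_-}-o(1)$.

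Multiply $U$ and $Z$ by the known constant $1-n^{-1/3}$ and divide $a$ by it. For large $n$ the resulting law belongs to $\mathcal P_n$. This rescaling changes neither $\tau$ nor the information in the data, so we suppress it. The TATE is
$$\tau=a^\top M^+\Delta=\pm c_0^2\sum_k\frac{\mu_k}{x_k}+O(n^{-1/2}\log^2n).\tag{3}$$
Since $\kappa'<1$, the first term dominates. Its absolute value exceeds $2n^{-\kappa/2-\varepsilon}$ for large $n$.

**Step 4. The posterior of the loadings.**

Let $\mathbf U$ and $\mathbf Z$ be the $n\times p$ and $n\times q$ matrices of trial covariates. Define
$$B=\operatorname{diag}(\mathbf U/\sqrt p,\ \mathbf Z/\sqrt q),\qquad Q_U=\mathbf U\mathbf U^\top/p-I,\qquad Q_Z=\mathbf Z\mathbf Z^\top/q-I .$$

**Lemma 3.5.** *Draw $\Phi\sim\Pi$, and then draw the trial covariates from $\mathcal N(0,\Sigma_\Phi)$. With probability tending to one,*
$$\|B\|\le c,\qquad \|(Q_UQ_Z)^j\|\le c\,\gamma_2^{-j}\quad\text{for all }j\ge0.\tag{4}$$
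*Moreover, $n^{-1}$ times the trace of any fixed nonempty alternating product of $Q_U$ and $Q_Z$ tends to zero in probability.*

The proof is in Appendix D. We work on the event (4).

Put $y_k=(\sqrt p\,v_k,\sqrt q\,w_k)$, and let $\mathsf J=\left(\begin{smallmatrix}0&I_n\\I_n&0\end{smallmatrix}\right)$. The determinant in the likelihood cancels the one in the prior. The posterior density is thus proportional to
$$\mathbf 1_E\prod_k\exp\big(-\tfrac12y_k^\top A(\sigma_k)y_k\big),\qquad A(\sigma)=I+B^\top\{(I+\sigma\mathsf J)^{-1}-I\}B .$$

Apply (1) with $B^\top$, $\sigma\mathsf J$ and $Q=\operatorname{diag}(Q_U,Q_Z)$ in place of $\Phi$, $H$ and $D$. We have $(\mathsf JQ)^2=\operatorname{diag}(Q_ZQ_U,Q_UQ_Z)$. By (4), the Neumann series for $(I-\sigma\mathsf JQ)^{-1}$ converges uniformly for $0\le\sigma\le\sqrt{x_+}$. Hence $\Xi(\sigma)=A(\sigma)^{-1}$ exists on this interval, and its blocks are
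$$\Xi_{12}(\sigma)=\sum_{j\ge0}\sigma^{2j+1}P_j,\qquad P_j=\frac{\mathbf U^\top(Q_ZQ_U)^j\mathbf Z}{\sqrt{pq}},\qquad \|P_j\|\le c\gamma_2^{-j},\tag{5}$$
$$\Xi_{11}(\sigma)=I+\frac1p\sum_{j\ge0}\sigma^{2j+2}\,\mathbf U^\top(Q_ZQ_U)^jQ_Z\mathbf U,$$
with the symmetric formula for $\Xi_{22}$.

Since $A(0)=I$ and $A(\sigma)$ is symmetric and invertible along the interval, it is positive definite there. Both $A$ and $\Xi$ are bounded, so the eigenvalues of $\Xi(\sigma)$ are bounded away from $0$ and $\infty$.

Let $\mathcal G$ be the law under which the $y_k\sim\mathcal N(0,\Xi(\sigma_k))$ are independent. The posterior is $\mathcal G$ conditioned on $E$. We have
$$\frac1p\operatorname{tr}\Xi_{11}(\sigma)-1=\frac1p\sum_{j\ge0}\sigma^{2j+2}\operatorname{tr}\big[(Q_ZQ_U)^jQ_Z(Q_U+I)\big].$$
By Lemma 3.5 and geometric domination, this tends to zero in probability, uniformly in $\sigma$. The same holds for $q^{-1}\operatorname{tr}\Xi_{22}(\sigma)-1$.

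Under $\mathcal G$, the mean of $D$ is the diagonal matrix of these quantities, and each entry of $D$ has variance $O(1/n)$. Since $K^2/n\to0$, we get $\mathcal G(E)\to1$ in probability. Replacing the posterior by $\mathcal G$ therefore changes the joint law by $o(1)$ in total variation.

**Step 5. The hypotheses are indistinguishable.**

Give the estimator $(\mathbf U,\mathbf Z,a,\Delta)$. From these it can simulate the treatments, the outcomes and any amount of target data. The law of $(\mathbf U,\mathbf Z)$ does not depend on the sign.

Under $\mathcal G$, the vector $(\sqrt p\,a,\sqrt q\,\Delta)$ is centered Gaussian with covariance
$$\begin{pmatrix}\sum_k\alpha_k^2\,\Xi_{11}(\sigma_k)&\pm\Theta\\ \pm\Theta^\top&\sum_k\beta_k^2\,\Xi_{22}(\sigma_k)\end{pmatrix},\qquad \Theta=\sum_k\alpha_k\beta_k\,\Xi_{12}(\sigma_k).$$
The diagonal blocks are bounded below by $cI$. By (5) and Lemma 3.3,
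$$\|\Theta\|=c_0^2\Big\|\sum_{j\ge0}\Big(\sum_k\mu_kx_k^j\Big)P_j\Big\|\le c\,\delta\sum_{j\ge0}(\gamma_1/\gamma_2)^j\le c\,\delta .$$
Hence $\|\Theta\|_F\le c\delta\sqrt n\to0$. The Kullback–Leibler divergence between the two Gaussian laws is $O(\|\Theta\|_F^2)$, so their total variation distance tends to zero.

Conditioning $\Pi$ on $E'$ costs a further $o(1)$ by Lemma 3.4. We obtain two priors on $\mathcal P_n$ whose data distributions are at total variation distance $o(1)$. By (3), an estimate with error below $n^{-\kappa/2-\varepsilon}$ reveals the sign. This proves the bound, with $\operatorname{rank}C=K$.

**Step 6. Completeness.**

Suppose $q\ge p$. Add $n^{-2}P$ to $C$, where $P$ vanishes on the span of $V$ and maps its orthogonal complement isometrically into the orthogonal complement of the span of $W$. Keep $a$, $r$ and the marginal covariances.

The components of $(U,Z)$ in these complements remain independent of the other components, and $r$ does not depend on them. So $\tau$ and the target law of $Z$ are unchanged, and the law remains in $\mathcal P_n$. The trial sample changes by $O(np\cdot n^{-4})=o(1)$ in Kullback–Leibler divergence. Now $C$ has full column rank. ∎

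The loss comes entirely from having to learn the representation. If the spans of $V$ and $W$ were supplied, substituting sample moments into the $K$-dimensional version of Proposition 2.5 would give error $O_{\mathbb P}(\sqrt{K/n})$.

## 4. Two-Stage Polynomial TATE Estimation

The estimator replaces $C^+$ in Proposition 2.5 by a polynomial and estimates that polynomial without bias.

- **(Stage I.)** Estimate $\tau_0$, $g$ and $\Delta$ by sample means.
- **(Stage II.)** Combine these with a U-statistic formed from the remaining trial participants.

For $\eta\in(0,1)$, let $\mathcal K_\eta$ be the open $\eta$-neighborhood of $\{x\in\mathbb C:|x|\le\gamma\}\cup[0,1]$. Choose $\varepsilon_0\in(0,1)$ with $\gamma/(1-\varepsilon_0)<\gamma+\eta/2$, and reserve $N=\lfloor(1-\varepsilon_0)n\rfloor$ participants for Stage II.

### 4.1. Stage I

Put $\Gamma=(4T-2)Y$, so that $\mathbb E_{\mathcal R}\Gamma=\tau_0$ and $\mathbb E_{\mathcal R}[\Gamma U]=g$. Let $\hat\tau_0$ and $\hat g$ be the corresponding means over the other $n-N$ participants. Let $\hat\Delta$ be the target mean of $Z$.

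For unit vectors $v$, Cauchy–Schwarz bounds both $\mathbb E_{\mathcal R}(\Gamma v^\top U)^2$ and $\mathbb E_{\mathcal O}(v^\top Z)^2$ by constants. Hence
$$\operatorname{Var}\hat\tau_0\le \frac cn,\quad \operatorname{Cov}\hat g\preceq\frac cnI,\quad \operatorname{Cov}\hat\Delta\preceq\frac cnI,\quad \mathbb E|\hat g|^2+\mathbb E|\hat\Delta|^2\le c.\tag{6}$$

### 4.2. Stage II

Let $\hat C_i=Z_iU_i^\top$ for the $N$ reserved participants. For a real polynomial $F(x)=\sum_jF_jx^j$, define
$$\hat\Psi_F(g',\Delta')=\sum_jF_j\ \operatorname*{average}_{i_1,\dots,i_{2j+1}\text{ distinct}}\ g'^\top\hat C_{i_1}^\top\hat C_{i_2}\hat C_{i_3}^\top\cdots\hat C_{i_{2j+1}}^\top\Delta' .$$
Its mean is $g'^\top F(C^\top C)C^\top\Delta'$. The estimator is $\hat\tau=\hat\tau_0+\hat\Psi_F(\hat g,\hat\Delta)$.

**Lemma 4.1.** *If $\deg F=O(\log n)$, then for large $n$, uniformly over $\mathcal P_n$ and fixed vectors $g',\Delta'$,*
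$$\operatorname{Var}\hat\Psi_F(g',\Delta')\le c\,|g'|^2|\Delta'|^2\,\|F\|_{\mathcal K_\eta}^2/n .$$

**Lemma 4.2.** *For every $\varepsilon>0$ there are $\eta\in(0,1)$, $t>0$ and a real polynomial $h$ with*
$$h(0)=1,\qquad \|h\|_{[\rho^2,1]}\le e^{-t(\kappa-\varepsilon)},\qquad \|h\|_{\mathcal K_\eta}\le e^{t(1-\kappa+\varepsilon)} .$$

These lemmas are proved in Appendices E and F.

**Theorem 4.3. (Upper bound.)** *For every $\varepsilon>0$ there is a choice of $\eta$ and $F$ such that, for large $n$,*
$$\sup_{\mathcal P_n}\{\mathbb E(\hat\tau-\tau)^2\}^{1/2}\le c\,n^{-(\kappa-\varepsilon)/2}.$$

*Proof.* Put $A=F(C^\top C)C^\top$. Since $\|C\|\le1$, we have $\|A\|\le\|F\|_{\mathcal K_\eta}$. By (6) and independence,
$$\operatorname{Var}(\hat g^\top A\hat\Delta)\le c\big(\|A\|^2/n+\|A\|_F^2/n^2\big)\le c\|A\|^2/n.$$
Applying Lemma 4.1 conditionally on $(\hat g,\hat\Delta)$ gives
$$\operatorname{Var}\hat\Psi_F(\hat g,\hat\Delta)\le c\|F\|_{\mathcal K_\eta}^2/n.\tag{7}$$
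The bias of $\hat\tau$ is $g^\top\{F(C^\top C)C^\top C-I\}b$. By Assumption 2.4, its absolute value is at most $c\|1-xF\|_{[\rho^2,1]}$.

Take $h$ and $t$ from Lemma 4.2, let $k=\lceil\log n/(2t)\rceil$, and put $F=(1-h^k)/x$. The bias is at most $cn^{-(\kappa-\varepsilon)/2}$. Since $|x|\ge\gamma$ on the boundary of $\mathcal K_\eta$, the maximum principle gives $\|F\|_{\mathcal K_\eta}\le cn^{(1-\kappa+\varepsilon)/2}$. Now use (6) and (7). ∎

### 4.3. Few Factors and the Role of Imputation

The next result shows that the order $\log n$ in Theorem 3.2 cannot be reduced.

**Theorem 4.4. (Few factors.)** *Let $1\le K\le\log n$ be given. Restrict $\mathcal P_n$ to laws for which $g$ is a combination of right singular vectors of $C$ with at most $K$ distinct singular values. This includes all laws with $\operatorname{rank}C\le K$. For every $\gamma$, some estimator has root mean squared error at most $c^Kn^{-1/2}$ on this class for large $n$.*

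*Proof.* The numbers $m_j=g^\top(C^\top C)^jb$ are the moments of a signed measure $\nu$ with at most $K$ atoms in $[\rho^2,1]$, and $\tau=\tau_0+m_0$. For $1\le j\le2K$, the statistic $\hat m_j=\hat\Psi_{x^{j-1}}(\hat g,\hat\Delta)$ is unbiased for $m_j$. By (7), $e=\max_j|\hat m_j-m_j|$ satisfies $(\mathbb Ee^2)^{1/2}\le c^Kn^{-1/2}$.

From a countable dense family of signed measures with at most $K$ atoms in $[\rho^2,1]$, choose $\hat\nu$ minimizing $\max_{1\le j\le2K}|\int x^jd\hat\nu-\hat m_j|$ to within $1/n$. Moments $1,\dots,2K$ of $\hat\nu-\nu$ are then at most $2e+1/n$ in absolute value.

The polynomial $\prod_i(1-x/x_i)$, taken over the atoms of $\hat\nu-\nu$, integrates to zero against that measure. Its constant term is $1$, and the absolute values of its coefficients sum to at most $(1+\rho^{-2})^{2K}$. Therefore
$$\Big|\int d\hat\nu-m_0\Big|\le(1+\rho^{-2})^{2K}(2e+1/n).$$
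Use the estimator $\hat\tau_0+\int d\hat\nu$. ∎

In particular, one factor allows root-$n$ estimation for every $\gamma$. An analysis that requires consistent imputation cannot give this conclusion.

**Proposition 4.5. (No consistent imputation.)** *No estimator of $z\mapsto\mathbb E_{\mathcal O}[a^\top U\mid Z=z]$ is uniformly consistent in $L^2$ of the target law, even over the laws in $\mathcal P_n$ with $\operatorname{rank}C=1$.*

*Proof.* Take identity marginal covariances, $r=1$, $a=e_1/2$, outcomes as in Step 3, and $C=\rho\,ue_1^\top$ for a unit vector $u\in\mathbb R^q$. The function to be estimated is $\rho\,u^\top z/2$, and the law of the target sample does not depend on $u$. Each trial law has Kullback–Leibler divergence $-\frac n2\log(1-\rho^2)$ from the one with $C=0$. At a small enough fixed separation, the unit sphere has a packing whose log-cardinality exceeds any prescribed multiple of $n$. Fano's inequality gives an error bounded away from zero. ∎

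## 5. Conclusion

In the linear Gaussian model with total shadow association $o(n)$, the best possible TATE error has exponent $\kappa(\rho,\gamma)/2$. Shadow-variable generalization thus extends to dimensions where consistent imputation fails. Below trial size $\sqrt{pq}/\rho^2$, however, no method of dimension reduction recovers the parametric exponent uniformly, once order $\log n$ factors are allowed.

The rate is determined up to a factor $n^{o(1)}$. The estimator uses $\rho$, and evaluating it directly takes $n^{O(\log n)}$ operations. We do not treat non-Gaussian trials, total association of order $n$, or Setting 2 of Li et al., in which the trial lacks the covariates.

## A. Related Work

Shadow-variable identification and doubly robust estimation were developed by d'Haultfœuille (2010) and Miao and Tchetgen Tchetgen (2016), among others. Li, Miao and Tchetgen Tchetgen (2023) identify and estimate mean functionals without identifying the joint law. Proposition 2.5 is a linear instance of their idea. Bücker (2026) lets the relevance of a single shadow variable vanish. Here relevance stays fixed and the dimension grows.

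Deaner (2021) exploits low rank with many proxies. Celentano and Wainwright (2023) estimate a mean in proportional dimension when nuisance functions cannot be estimated consistently, under missingness at random. We are not aware of an earlier minimax exponent for a shadow-variable functional in proportional dimension.

Spectral thresholds in spiked models go back to Baik et al. (2005). For two groups of variables, see Bao et al. (2019) and Du et al. (2026). We claim no novelty for the existence of such a threshold. Our result is the estimation rate on both sides of it.

Several techniques are borrowed. Unbiased estimation of matrix polynomials by products over distinct observations follows Robins et al. (2008) and Kong and Valiant (2018). Combining linear programming duality with complex analysis follows Polyanskiy et al. (2017). The prior in Step 2 is in the spirit of quiet planting (Krzakala & Zdeborová, 2009). Appendix D uses the second-moment method as in Perry et al. (2018). The potential theory is standard (Ransford, 1995).

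## B. Proof of Lemma 3.3

*Proof.* Let $d=O(\log n)$ be the least integer with $(x_+/\gamma_1)^d\le\delta$. For a signed measure $\mu$ on $J$ with total variation at most one, the constraints with $j>d$ hold automatically. By Sion's minimax theorem,
$$\max\Big\{\int\frac{d\mu}x:\ \|\mu\|_{TV}\le1,\ \Big|\int x^jd\mu\Big|\le\delta\gamma_1^j\ \ (0\le j\le d)\Big\}=\inf_{\deg F\le d}\Big\{\|x^{-1}-F\|_J+\delta\sum_j|F_j|\gamma_1^j\Big\}.$$

Let a real polynomial $F$ have objective value $e$, and put $h=1-xF$. Then $h(0)=1$, $\|h\|_J\le e$, and $|h|\le1+\gamma_1e/\delta$ on $|x|=\gamma_1$. Subharmonicity of $\log|h|$ gives the two-constants inequality
$$1\le e^{\,1-\kappa'}(1+\gamma_1e/\delta)^{\kappa'} .$$
For small $\delta$ this rules out $e\le\delta$. For $e>\delta$ it gives $e\ge\{\delta/(1+\gamma_1)\}^{\kappa'}$.

The moment vector of a maximizer lies in the convex hull of $\{\pm(x^{-1},1,\dots,x^d):x\in J\}$. By Carathéodory's theorem, it is reproduced by at most $d+3$ atoms with $\sum_k|\mu_k|\le1$. Adding two atoms with opposite weights at one point makes this sum equal to one. ∎

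## C. Proof of Lemma 3.4

*Proof.* Write $D=\operatorname{diag}(D_1,D_2)$. By the Wishart density and (1), the density of $(D_1,D_2)$ is proportional to $\mathbf 1_E\,e^{\mathcal L(D)}\det(I+D)^{-(K+1)/2}$, where
$$\mathcal L=\tfrac p2\{\log\det(I+D_1)-\operatorname{tr}D_1\}+\tfrac q2\{\log\det(I+D_2)-\operatorname{tr}D_2\}-\tfrac n2\log\det(I-HD).$$
On $E$, the factor $\det(I+D)^{-(K+1)/2}$ is $e^{O(K^2)}$. Since $\operatorname{tr}(HD)=0$, expanding the logarithms gives
$$\mathcal L=-\tfrac p4\|D_1\|_F^2-\tfrac q4\|D_2\|_F^2+\tfrac n2\operatorname{tr}(SD_1SD_2)+O(n\eta_0\|D\|_F^2).$$

Now $|\operatorname{tr}(SD_1SD_2)|\le x_+\|D_1\|_F\|D_2\|_F$ and $nx_+/\sqrt{pq}\to x_+/\gamma<1$. For small $\eta_0$, there are therefore $c_1,c_2>0$ such that, on $E$,
$$-c_2n\|D\|_F^2\le\mathcal L\le-c_1n\|D\|_F^2 .$$
Comparing Gaussian integrals in dimension $K(K+1)$ yields
$$\Pi(\|D\|_F>t)\le\exp\{O(K^2)-c_1nt^2/2\}.$$
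Take $t=n^{-1/2}\log^2n$ and recall that $K=O(\log n)$. ∎

## D. Proof of Lemma 3.5

Let $\mathbb P_0$ be the law under which all entries of $\mathbf U$ and $\mathbf Z$ are independent standard normals. We use two published facts.

**(F1)** Under $\mathbb P_0$, the normalized trace and the operator norm of any fixed polynomial in $(Q_U,Q_Z)$ converge in probability to those of the same polynomial in free, centered, bounded self-adjoint elements $\mathfrak a,\mathfrak b$. Here $\|\mathfrak a\|_2^2=1/\gamma_U$ and $\|\mathfrak b\|_2^2=1/\gamma_Z$. This is strong asymptotic freeness of real Wishart matrices. It follows from the theorem for GOE and deterministic matrices in Fan et al. (2021, Section 4.2), applied with the coordinate projections that cut $\mathbf U$ and $\mathbf Z$ out of independent GOE matrices.

**(F2)** For free centered elements of a tracial von Neumann algebra, the spectral radius of $\mathfrak a\mathfrak b$ is $\|\mathfrak a\|_2\|\mathfrak b\|_2$ (Haagerup & Larsen, 2000, Proposition 4.1). Here it equals $1/\gamma$.

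*Proof.* **Step 1. The null law.**

Choose $\gamma_3\in(\gamma_2,\gamma)$. By (F1), (F2) and Gelfand's formula, there are constants $j_0$ and $c_3$ such that
$$\mathcal B=\{B:\ \|B\|\le c_3,\ \|(Q_UQ_Z)^{j_0}\|\le\gamma_3^{-j_0}\}$$
has $\mathbb P_0$-probability tending to one.

Polynomials are Lipschitz on norm-bounded sets. So for some fixed $\eta_1>0$, every $B$ within operator distance $2\eta_1$ of $\mathcal B$ satisfies $\|(Q_UQ_Z)^{j_0}\|\le\gamma_2^{-j_0}$. By submultiplicativity, it satisfies (4). The entries of $B$ have variance $O(1/n)$, so Gaussian concentration gives
$$\mathbb P_0\{\operatorname{dist}(B,\mathcal B)>\eta_1\}\le e^{-cn}.\tag{8}$$

**Step 2. Orthonormal loadings.**

Let $\mathbb P^\circ$ be the mixture in which $V$ and $W$ are independent uniform orthonormal frames. For an independent copy $(V',W')$, put $O_V=V^\top V'$, $O_W=W^\top W'$ and $G=SO_WSO_V^\top$.

For covariances $\Sigma,\Sigma'\prec2I$, the $\mathbb P_0$-expectation of the product of their likelihood ratios is $\det\{I-(\Sigma-I)(\Sigma'-I)\}^{-n/2}$. In our case the matrix has two diagonal blocks, each with determinant $\det(I-G)$. Hence
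$$\mathbb E_0(d\mathbb P^\circ/d\mathbb P_0)^2=\mathbb E\det(I-G)^{-n}.$$
Hölder's inequality for Schatten norms gives
$$|\operatorname{tr}G^j|\le x_+^j\|O_V\|_{2j}^j\|O_W\|_{2j}^j\le\frac{x_+}{2\sqrt{pq}}\big(p\|O_V\|_{2j}^{2j}+q\|O_W\|_{2j}^{2j}\big).$$
Divide by $j$ and sum. With $\vartheta=nx_+/\sqrt{pq}$, which stays bounded below one, we obtain
$$\det(I-G)^{-n}\le\det(I-O_V^\top O_V)^{-\vartheta p/2}\det(I-O_W^\top O_W)^{-\vartheta q/2}.$$

The determinant $\det(I-O_V^\top O_V)$ has Wilks' distribution (Muirhead, 1982). It is a product of independent $\operatorname{Beta}(s_i,K/2)$ variables with $s_i=(p-K-i+1)/2$ for $i\le K$. Each has negative moment of order $\vartheta p/2$ equal to
$$\frac{\Gamma(s_i-\vartheta p/2)\,\Gamma(s_i+K/2)}{\Gamma(s_i)\,\Gamma(s_i-\vartheta p/2+K/2)}\le c^K .$$
The same holds for $W$, so the second moment is $e^{O(K^2)}$. By Cauchy–Schwarz and (8), $\mathbb P^\circ\{\operatorname{dist}(B,\mathcal B)>\eta_1\}\to0$.

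**Step 3. The prior $\Pi$.**

By rotation invariance, $V^\circ$ and $W^\circ$ are independent uniform frames under $\Pi$. Let $\mathbf G$ be an independent $n\times(p+q)$ standard Gaussian matrix. Couple the two data matrices as $\mathbf G\Sigma_\Phi^{1/2}$ and $\mathbf G\Sigma_{\Phi^\circ}^{1/2}$. By (2) and Lemma 3.4, the resulting matrices $B$ differ by $o_{\mathbb P}(1)$ in operator norm. This proves (4).

Finally, $\mathbf G\Sigma_\Phi^{1/2}-\mathbf G$ has rank at most $2K$. Normalized traces of fixed products therefore differ from their null counterparts by $O_{\mathbb P}(K/n)$. For alternating products the null limit is zero, by (F1) and freeness. ∎

## E. Proof of Lemma 4.1

*Proof.* **Step 1. Orthogonal decomposition.**

Write $\Psi(C)=g'^\top F(C^\top C)C^\top\Delta'$, $\xi_i=\hat C_i-C$, and $(N)_\ell=N(N-1)\cdots(N-\ell+1)$. Expanding each factor $\hat C_i=C+\xi_i$ gives
$$\hat\Psi_F-\Psi(C)=\sum_{\ell\ge1}\frac1{(N)_\ell}\sum_{i_1<\dots<i_\ell}\nabla^\ell\Psi(C)[\xi_{i_1},\dots,\xi_{i_\ell}].$$
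The terms are orthogonal, so
$$\operatorname{Var}\hat\Psi_F=\sum_{\ell\ge1}\frac{\mathbb E\big(\nabla^\ell\Psi(C)[\xi_1,\dots,\xi_\ell]\big)^2}{\ell!\,(N)_\ell}.\tag{9}$$
Only $\ell=O(\log n)$ occurs.

Rotate coordinates so that $C$ is rectangular diagonal with entries $\sigma_j$. Set $\sigma_j=0$ for $j>\min(p,q)$, and put $\lambda_j=1+\sigma_j^2$. By Isserlis' formula, for any matrix $A$,
$$\operatorname{Var}(Z^\top AU)=\operatorname{tr}(A^\top\Sigma_{ZZ}A\Sigma_{UU})+\sum_{i,j\le\min(p,q)}\sigma_i\sigma_jA_{ij}A_{ji}\le\sum_{i,j}\lambda_i\lambda_jA_{ij}^2 .$$
This domination passes to tensor powers. The numerator in (9) is therefore at most the squared norm of the tensor $\nabla^\ell\Psi(C)$, with weight $\lambda_i\lambda_j$ on entry $(i,j)$ in each of its $\ell$ arguments.

**Step 2. Resolvent expansion.**

For a $q\times p$ matrix $A$, put $\tilde A=\left(\begin{smallmatrix}0&A^\top\\A&0\end{smallmatrix}\right)$. Let $\tilde g=(g',0)$, $\tilde\Delta=(0,\Delta')$ and $G=(z-\tilde C)^{-1}$. Let $\mathcal C$ be the boundary of
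$$\{|z|^2<\gamma+\eta/2\}\cup\{\operatorname{dist}(z,[-1,1])<\eta/3\}.$$
On $\mathcal C$ we have $z^2\in\mathcal K_\eta$, $|z|^2\ge\gamma+\eta/2$ and $\|G\|\le3/\eta$. Cauchy's formula gives
$$\nabla^\ell\Psi(C)[A_1,\dots,A_\ell]=\frac1{2\pi i}\oint_{\mathcal C}zF(z^2)\sum_{\pi\in S_\ell}\tilde g^\top G\tilde A_{\pi(1)}G\cdots\tilde A_{\pi(\ell)}G\tilde\Delta\ dz .$$
Let $\mathcal T_\ell(z)$ be the squared weighted norm of the tensor given by the sum over $\pi$. By Minkowski's inequality, the numerator in (9) is at most $c\|F\|_{\mathcal K_\eta}^2\sup_{\mathcal C}\mathcal T_\ell$.

**Step 3. Counting walks.**

Each of the $p+q$ coordinates has a *side*, $U$ or $Z$, and a *label* $j$. The matrix $G$ connects only coordinates with the same label. Its entry is $z/(z^2-\sigma_j^2)$ within a side and $\sigma_j/(z^2-\sigma_j^2)$ across sides.

A *walk* is a sequence $\omega=(v_1,v_1',\dots,v_\ell,v_\ell')$ of coordinates in which $v_t$ and $v_t'$ are on opposite sides, and $v_t'$ and $v_{t+1}$ have the same label $j_t$. Let $j_0$ and $j_\ell$ be the labels of $v_1$ and $v_\ell'$. Define
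$$w(\omega)=(G\tilde g)_{v_1}\prod_{t<\ell}G_{v_t'v_{t+1}}\,(G\tilde\Delta)_{v_\ell'},\qquad \lambda(\omega)=\lambda_{j_0}\lambda_{j_\ell}\prod_{t<\ell}\lambda_{j_t}^2 ,$$
where the products run over $1\le t<\ell$. Let $k(\omega)$ be $\ell-1$ minus the number of distinct labels among $j_1,\dots,j_{\ell-1}$.

An entry of the tensor is indexed by $\ell$ edges between the two sides. It is the sum of $w(\omega)$ over all ways to order and orient those edges into a walk. If one such walk is $\omega$, there are at most $(2\ell)^{k(\omega)+4}$ ways.

To see this, choose the first and last half-edges, in at most $(2\ell)^2$ ways. Then match the remaining half-edges at each label. A label with $2m\ge2$ remaining half-edges has $(2m-1)!!\le(2\ell)^{m-1}$ matchings. The exponents sum to the value of $k$ for the new walk. That value is at most $k(\omega)+2$, since all but at most two of the labels present are interior to any such walk.

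Apply Cauchy–Schwarz within each entry. Each walk arises once for each permutation, so
$$\mathcal T_\ell\le\ell!\,(2\ell)^4\sum_\omega(2\ell)^{k(\omega)}\lambda(\omega)|w(\omega)|^2 .$$

Fix the sides of all coordinates. The sums over $j_0$ and $j_\ell$ contribute at most $c|g'|^2|\Delta'|^2$. Sum over the interior labels from last to first. For each, the labels that repeat an earlier interior label contribute an extra $O(\ell^2)$. Uniformly on $\mathcal C$,
$$\frac{\lambda_j^2|z|^2}{|z^2-\sigma_j^2|^2}=\frac1{|z|^2}+O(\sigma_j^2),\qquad \frac{\lambda_j^2\sigma_j^2}{|z^2-\sigma_j^2|^2}=O(\sigma_j^2).$$
Since $\sum_j\sigma_j^2\le L_n=o(n)$, each interior sum is at most

- $p/|z|^2+o(n)$ if $v_t'$ and $v_{t+1}$ are both on side $U$;
- $q/|z|^2+o(n)$ if both are on side $Z$;
- $o(n)$ otherwise.

The sum over sides is thus governed by the transfer matrix
$$|z|^{-2}\begin{pmatrix}0&p\\q&0\end{pmatrix}+o(n),$$
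indexed by the side of $v_t'$. After conjugation by a diagonal matrix with bounded condition number, its norm is $\sqrt{pq}/|z|^2+o(n)$. Hence
$$\mathcal T_\ell\le c\,\ell!\,(2\ell)^4|g'|^2|\Delta'|^2\big\{\sqrt{pq}/|z|^2+o(n)\big\}^{\ell-1}.$$

By the choice of $\varepsilon_0$, the expression in braces is at most $\theta(N-\ell)$ for a constant $\theta<1$ and large $n$. Substituting into (9) gives
$$\operatorname{Var}\hat\Psi_F\le\frac cn\,|g'|^2|\Delta'|^2\|F\|_{\mathcal K_\eta}^2\sum_{\ell\ge1}(2\ell)^4\theta^{\ell-1}. \qquad ∎$$

## F. Proof of Lemma 4.2

*Proof.* Let $I=[\rho^2,1]$. Let $u(x)$ be the probability that Brownian motion from $x$ leaves $\mathcal K_{2\eta}$ before hitting $I$. The function $u$ is continuous, takes values in $[0,1]$, vanishes on $I$, and is harmonic off $I$. It is therefore subharmonic.

A path from $0$ that reaches $|x|=\gamma$ before $I$ almost surely does so at a nonreal point, and it then immediately leaves the closed disk. So it leaves $\mathcal K_{2\eta}$ before hitting $I$ for all small enough $\eta$. We may therefore fix $\eta$ with $u(0)>\kappa-\varepsilon/2$.

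The domain $\mathcal K_{2\eta}$ is star-shaped. The Riesz decomposition gives
$$u(x)=\int_I\log|x-y|\,d\nu(y)+\operatorname{Re}f(x),$$
where $f$ is holomorphic and $\nu$ is a finite nonzero positive measure. Choose points $y_1,\dots,y_k\in I$ such that, with $t=k/\nu(I)$, the measures $t^{-1}\sum_j\delta_{y_j}$ converge weakly to $\nu$ as $k\to\infty$. Put
$$\varphi_k(x)=e^{tf(x)}\prod_j(x-y_j).$$

Since $0\notin I$, we have $t^{-1}\log|\varphi_k(0)|\to u(0)$. Moreover, $t^{-1}\log|\varphi_k|\le u+o(1)$ uniformly on $\overline{\mathcal K_\eta}$. To verify this, replace $\log|x-y|$ by the larger function $\log\max(|x-y|,s)$. For fixed $s$, the truncated potentials converge uniformly by equicontinuity. As $s\downarrow0$, their limits decrease to the continuous potential of $\nu$, uniformly by Dini's theorem.

For a large fixed $k$, the function $\varphi_k/\varphi_k(0)$ therefore satisfies both required bounds strictly. Runge's theorem approximates it uniformly on $\overline{\mathcal K_\eta}$ by a polynomial $h$, which we renormalize so that $h(0)=1$. Replacing $h(x)$ by $\frac12\{h(x)+\overline{h(\bar x)}\}$ makes the coefficients real and preserves the bounds. ∎
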